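\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\av}{av}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tight Memory Bounds for Sample Optimal Pure State Tomography from Few Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
From $n$ copies of a $d$-dimensional pure state, the best possible measurement produces an estimate of average fidelity $(n+1)/(n+d)$. We determine how much quantum memory a streaming algorithm needs to compete with this measurement when $d^{a}\le n\le d^{1/2-a}$ for a fixed $a>0$. Our main result is that any fixed fraction of the optimal fidelity requires $\Omega(\ln^{5/2}d)$ qubits, even with adaptive operations, unlimited coherence time and unlimited classical memory. In particular, no constant number of stored copies suffices. The bound is tight: for a relative loss $\gamma$ between a small inverse power of $d$ and any constant below one, $\Theta(\gamma^{-1/2}\ln^{5/2}d)$ qubits are necessary and sufficient. The threshold $\Theta(\ln^{5/2}d)$ also governs constant-accuracy classical shadows of pure states from $O(\sqrt B)$ copies, where $B$ bounds the squared Frobenius norm of the observable and $d^a\le B\le d^{1-a}$.
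\end{abstract}

\maketitle

\section{Introduction}

A tomography experiment usually receives its samples one after another, and whatever it wants to measure jointly must be kept coherent in the meantime. Hu, Cervero-Mart\'in, Theil, Man\v{c}inska and Tomamichel~\cite{Hu} showed that sample-optimal tomography~\cite{Haah,OW} can be run on such a stream with $O(dr\ln n)$ qubits, where $n$ is the number of copies, $d$ the dimension and $r$ the rank. Their aim was the least memory compatible with sample optimality, but they proved no lower bound. We determine this least memory for pure states when copies are scarce.

Pure states might appear to need no memory, because single-copy measurements reach a small infidelity $\delta$ with the optimal $O(d/\delta)$ copies~\cite{Guta}. However, the algorithm of~\cite{Hu} achieves more. At rank one it discretises Hayashi's measurement, which attains the largest possible average fidelity
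\begin{align}
F^\star_n=\frac{n+1}{n+d}
\end{align}
for every $n$~\cite{MP,Hayashi,BM}. This includes $n\ll d$, the regime in which the same measurement yields classical shadows with quadratically fewer copies than the standard single-copy protocol~\cite{GPS}.

We use the following figures of merit.
\begin{itemize}
\item The \emph{average fidelity} $\overline F$ of an algorithm with output $\hat\rho$ is $\E\langle\psi|\hat\rho|\psi\rangle$ for a Haar random input state $\psi$.
\item Its \emph{relative loss} on $n$ copies is $1-\overline F/F^\star_n$.
\item The \emph{memory complexity} $\MC(\gamma,d,n)$ is the least number of qubits with which a streaming algorithm has relative loss at most $\gamma$. As in~\cite{Hu}, classical memory is free.
\end{itemize}
Fix $0<a<1/4$ and $0<\gamma_0<1$, let $d$ be sufficiently large, and suppose that
\begin{align}\label{eq:range}
d^{a}\le n\le d^{1/2-a},\qquad d^{-a/1000}\le\gamma\le\gamma_0 .
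\end{align}
We prove that, with constants depending only on $a$ and $\gamma_0$,
\begin{align}\label{eq:main}
\MC(\gamma,d,n)=\Theta\bigg(\frac{\ln^{5/2}d}{\sqrt\gamma}\bigg).
\end{align}
The lower bound, Theorem~\ref{thm:lower}, is our main contribution. It makes no assumption on what the memory stores or for how long. It implies that reaching fidelity $F=d^{-\alpha}$ with constant probability from the optimal $O(Fd)$ copies, for fixed $1/2<\alpha<1$, requires room for $\Omega(\ln^{3/2}d)$ whole copies. A matching algorithm, Theorem~\ref{thm:upper}, shows that both exponents in Eq.~\eqref{eq:main} are correct.

Although the fidelities in Eq.~\eqref{eq:range} are small, the result also applies to a task with constant accuracy. Suppose an observable $O$ with $\|O\|\le1$ and $\Tr O^2\le B$ is revealed after the stream has been measured. For $d^a\le B\le d^{1-a}$, estimating $\langle\psi|O|\psi\rangle$ within $1/4$ from $O(\sqrt B)$ copies takes $\Theta(\ln^{5/2}d)$ qubits (Theorem~\ref{thm:shadows}).

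Section~\ref{sec:comparison} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:band} extracts from any algorithm a sequence of amplitudes whose relative phases are band-limited. Section~\ref{sec:align} shows that such phases cannot all be aligned. Section~\ref{sec:complexity} derives the memory complexities, and Section~\ref{sec:discussion} describes what remains open.

\section{Comparison with previous work}\label{sec:comparison}

\begin{table}[h]
\begin{tabular}{|l|c|l|}
\hline
Strategy & Qubits for a constant fraction of $F_n^\star$ & Reference\\
\hline
Fully coherent & $O(n\ln d)$ & \cite{Hayashi}\\
Streaming Schur sampling (Schur register) & $\Theta(n\ln d)$ & \cite{Hu}\\
$t$-coherent, storing each batch & $\Theta(n\ln d)$ & Corollary~\ref{cor:batch}\\
Streaming, upper bound & $O(\ln^{5/2}d)$ & Theorem~\ref{thm:upper}\\
Streaming, lower bound & $\Omega(\ln^{5/2}d)$ & Theorem~\ref{thm:lower}\\
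\hline
\end{tabular}
\caption{Memory for pure state tomography when $d^a\le n\le d^{1/2-a}$.}
\end{table}

\subsection{Fully coherent strategies}

On pure inputs, the Schur register of~\cite{Hu} is the symmetric subspace. It occupies $\log_2\binom{n+d-1}{n}=\Theta(n\ln d)$ qubits in our range, which is polynomial in $d$. Grier, Pashayan and Schaeffer~\cite{GPS} showed that a joint measurement of $O(\sqrt B)$ copies gives classical shadows at constant accuracy, and that this number is optimal up to logarithms. Their protocol also holds $\Theta(\sqrt B)$ copies at once.

\subsection{Single-copy and $t$-coherent strategies}

A $t$-coherent algorithm measures batches of $t$ copies and keeps only classical data between batches. After the work of~\cite{CLL,PSTW}, the sample complexity in this model was settled for small trace distance error~\cite{KLMR,NZ}. Batches of order $r^2$ copies are necessary and sufficient for the optimal rate~\cite{NZ}. These lower bounds do not cover a memory that persists through the stream, and at rank one they require no memory.

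\subsection{Strategies with persistent memory}

Lower bounds against persistent memory are known for tasks such as Pauli estimation and stabilizer testing~\cite{CCHL,CGY,AS,TS}. They concern memories of $O(\ln d)$ qubits. We know of no published bound of order $\omega(\ln d)$ for pure state tomography or for pure state classical shadows.

\subsection{Our setup and advantage}

Different parts of the stream contribute different amplitudes to the overlap between the estimate and the state. A good algorithm must make these amplitudes add up in phase, so its memory has to carry a phase reference, much as a laser cavity does~\cite{Molmer,Baker}. Our algorithm maintains this reference with the binary tree mechanism for differentially private counting~\cite{DNPR,CSS}, in the spirit of the connection between privacy and gentle measurement~\cite{AR}.

The $\ln^{3/2}n$ error of that mechanism was recently proved optimal~\cite{BDL,HL}. These results are the closest analogues of our lower bound. We cannot apply them, because an arbitrary quantum algorithm need not contain a counter or store whole copies. We instead construct the amplitudes from the algorithm's transcript by optimal transport. We then bound their alignment by a complex rotation of the phases, an idea of McBryan and Spencer~\cite{MS}. Two further ingredients are borrowed: revealing a vector through Gaussian noise to control information~\cite{Eldan}, and replacing a memory by the maximally mixed state~\cite{Aaronson}.

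\section{Preliminaries}\label{sec:prelim}

\subsection{Streaming algorithms}

A streaming algorithm with $q$ qubits has a register of dimension $D=2^q$. When a copy arrives, the algorithm applies a quantum instrument from $\CC^D\otimes\CC^d$ to $\CC^D$ with finitely many outcomes. The instrument may depend arbitrarily on earlier outcomes. The list of all outcomes is the \emph{transcript} $x$, and the output is a function of $x$. Since $\overline F$ is linear in the output, we may take the output to be a unit vector $\phi=\phi(x)$. Our lower bounds charge only these $q$ qubits. Our upper bounds also charge the arriving copy and all workspace.

\subsection{Gaussian vectors}

Inner products are linear in the second argument, and tensors carry the Euclidean norm. We write $[\psi]=\psi\psi^\dagger/\|\psi\|^2$, and $\Pi_V$ for the projector onto $V$. Mutual information is in nats. A \emph{Gaussian} vector in $\CC^d$ always has density $\pi^{-d}e^{-\|\zeta\|^2}$. Its direction is Haar random and independent of its norm. We use three standard facts.

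\textbf{(G1)} Let $\psi$ be Gaussian and jointly distributed with $y$. From $(\psi,y)$ and fresh randomness one can draw a Gaussian $\zeta$, independent of $y$, with $\E\|\psi-\zeta\|^2\le I(\psi;y)$. This is Talagrand's transport inequality~\cite{Talagrand} applied to each conditional law of $\psi$.

\textbf{(G2)} For Gaussian $g$, the laws of $u+g$ and $u'+g$ have relative entropy $\|u-u'\|^2$. Hence their total variation distance is at most $\|u-u'\|$. It also follows that $I(e;e+g\,|\,h)\le\E\|e\|^2$ when $g$ is independent of $(e,h)$.

\textbf{(G3)} Let $\partial^jH$ be the tensor of $j$-th derivatives of $H$ with respect to $\zeta$, with $\bar\zeta$ held fixed. Suppose that $H$ is smooth away from $0$, with $\|\partial^jH\|=O(1+\|\zeta\|^{-j})$ for $0\le j\le\kappa<d$. If $H(e^{\ii\omega}\zeta)=e^{\ii k\omega}H(\zeta)$ with $k\ge\kappa$, then for Gaussian $\zeta$
\begin{align}
k(k-1)\cdots(k-\kappa+1)\,\E|H|^2\le\E\|\partial^\kappa H\|^2 .
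\end{align}
Indeed, every complex Hermite polynomial in the expansion of $H$ has degree at least $k$ in $\zeta$, and $\partial$ is the lowering operator for that degree. The growth condition justifies integration by parts at the origin.

We also need a bound on what $L$ copies can reveal.

\begin{lemma}\label{lem:few}
Let $\zeta$ be Gaussian. Let $V$ be a subspace of dimension at most $v$, generated from fresh randomness and the outcome of a POVM on $[\zeta]^{\otimes L}$, where $L\ge0$. For $0<\epsilon\le1$,
\begin{align}
\E\exp\Big(\frac\epsilon4\big(\|\Pi_V\zeta\|^2-(1+\epsilon)L\big)\Big)\le\exp\big(v-\epsilon^2L/8\big).
\end{align}
\end{lemma}

\begin{proof}
Put $s=\epsilon/4$ and reweight the law of $\zeta$ by $\|\zeta\|^{2L}$. This leaves the direction unchanged and stochastically increases the norm, so it can only increase the left side. Conditioned on the outcome and on $V$, the density of $\zeta$ relative to the Gaussian law is now a mixture of densities $|f|^2$, with $f$ a homogeneous holomorphic polynomial of degree $L$.

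In a basis adapted to $V$, monomials are orthogonal both with and without the weight $e^{s\|\Pi_V\zeta\|^2}$. The weight multiplies the squared norm of a monomial of degree $k$ in the coordinates of $V$ by $(1-s)^{-k-\dim V}$. Hence $\E e^{s\|\Pi_V\zeta\|^2}\le(1-s)^{-L-v}$. The claim follows from $-\ln(1-s)\le s+s^2$.
\end{proof}

\section{Construction of band-limited amplitudes}\label{sec:band}

For $Z\in\CC^m$ we write $\av Z=\frac1m\sum_jZ_j$ and $\|Z\|_{\av}^2=\frac1m\sum_j|Z_j|^2$.

\begin{definition}
For $0\le i<m$, the \emph{twist} $R_i(\omega)$ multiplies $Z_{i+1},\dots,Z_m$ by $e^{\ii\omega}$. A probability density $\nu$ on $\CC^m$ is \emph{$(\kappa,\epsilon)$-band-limited} if for each $i$ there is a function $\nu_i$ with $\|\nu-\nu_i\|_1\le\epsilon$ such that, for almost every $Z$, the map $\omega\mapsto\nu_i(R_i(\omega)Z)$ is a trigonometric polynomial of degree at most $\kappa$.
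\end{definition}

Divide the stream into $m$ blocks of $L$ copies, and call the moment after block $i$ \emph{cut $i$}. In this section the memory needs to be limited to $q$ qubits only at the cuts. We assume that, for an integer $w$ above an absolute constant,
\begin{align}\label{eq:standing}
q,\ m,\ \ln d\le w,\qquad w^{500}\le n=mL\le2w^{-500}\sqrt d .
\end{align}
The exponents are not optimised. Put $b=n\ln d\le nw$ and $\xi=w^{-400}$.

Let $P$ be the experiment in which $\psi$ is Gaussian and the algorithm receives copies of $[\psi]$. Let $h_i$ be the transcript at cut $i$, so that $h_m=x$. When the cut is fixed we write $h=h_i$. Holevo's bound gives $I(\psi;h)\le b$. Given $h$, the memory is in some state $\sigma_h(\psi)$, and the rest of the algorithm is a POVM $\{M_x\}$ on the memory and the remaining $n'=n-iL$ copies.

We introduce two kinds of variables, for the analysis only. \emph{Auxiliary} variables at a cut are drawn from $(\psi,h)$ and fresh randomness. \emph{Derived} variables are drawn from $x$ and fresh randomness. When we modify the experiment after the cut, the rules for drawing them stay the same.

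\begin{lemma}\label{lem:replace}
Let $y$ be auxiliary with $I(\psi;h,y)\le7b$. Let $\zeta$ be the Gaussian vector, independent of $(h,y)$, given by (G1). Let $P'$ be the experiment in which the copies after the cut are replaced by $[\zeta]$. Let $Q$ be the experiment in which, in addition, the memory is reset to $\id/D$ at the cut. Then $P$ and $P'$ have total variation distance at most $\xi$, and every event $E$ satisfies
\begin{align}\label{eq:dom}
P(E)\le D\,Q(E)+\xi .
\end{align}
Under $Q$, the variable $y$ is independent of $(\zeta,x)$ given $h$.
\end{lemma}

\begin{proof}
The trace distance between $[\psi]^{\otimes n'}$ and $[\zeta]^{\otimes n'}$ is at most $\sqrt n\,\|\psi-\zeta\|/\|\zeta\|$. Since $\E\|\zeta\|^{-2}=1/(d-1)$, its mean is at most $\sqrt{7nb/(d-1)}\le\xi$. Next, $\sigma_h(\psi)\preceq\id$ gives $P'\le DQ$. Finally, under $Q$ the transcript is generated from $(h,\zeta)$ alone.
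\end{proof}

The next lemma splits $\psi$ into a short vector $\mu_i$, which records the effect of the past, and an independent Gaussian $\zeta_i$. The remainder may have a large norm, but the algorithm cannot find its direction.

\begin{lemma}\label{lem:split}
At each cut $0\le i<m$ there is an auxiliary vector $\mu_i$ with $\E\|\mu_i\|^2\le b$ and $I(\psi;h_i,\mu_i)\le2b$ such that the following holds. If $\zeta_i$ is the vector of Lemma~\ref{lem:replace} for $y=\mu_i$, then every derived vector $u$ with $\|u\|\le1$ satisfies
\begin{align}
P\big[\,|\ip{u}{\psi-\mu_i-\zeta_i}|>6w\,\big]\le2\xi .
\end{align}
For $i=0$ we take $\mu_0=0$ and $\zeta_0=\psi$.
\end{lemma}

\begin{proof}
By (G1), write $\psi=\psi'+e$, where $\psi'$ is Gaussian and independent of $h$, and $\E\|e\|^2\le b$. Let $y=e+g$ with a fresh Gaussian $g$. Using fresh randomness, draw $\mu_i$ from the conditional law of $e$ given $(h,y)$.

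The triples $(h,y,\mu_i)$ and $(h,y,e)$ have the same law. Therefore $\E\|\mu_i\|^2\le b$, and $g'=y-\mu_i$ is Gaussian and independent of $h$. Data processing and (G2) give $I(\psi;h,\mu_i)\le I(\psi;h,y)\le2b$. The remainder is
\begin{align}
\varrho=\psi-\mu_i-\zeta_i=\psi'+g'-g-\zeta_i .
\end{align}
The first expression shows that $\E\|\varrho\|^2\le6b$. In the second, each of the four terms is Gaussian conditionally on $h$.

Let $y'=\varrho+g''$ with another fresh Gaussian $g''$. By (G2), $I(\psi;h,y')\le7b$, so Lemma~\ref{lem:replace} applies to $y'$. In the resulting experiment $Q$, the vectors $u$ and $y'$ are independent given $h$. A union bound over the five Gaussian terms of $y'$ gives $Q[|\ip{u}{y'}|>5w]\le5e^{-w^2}$. Under $P$, the vector $g''$ is independent of $u$. By Eq.~\eqref{eq:dom}, the probability in the statement is at most $(5D+1)e^{-w^2}+\xi\le2\xi$.
\end{proof}

From now on, $P_i'$ and $Q_i$ denote the experiments of Lemma~\ref{lem:replace} for $y=\mu_i$. We next divide the output into the parts learned in each block.

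\begin{lemma}\label{lem:parts}
There are pairwise orthogonal derived vectors $\phi_1,\dots,\phi_m$ with sum $\phi$ such that, for each $0\le i<m$, the following hold together with $P$-probability at least $1-2w^{-11}$:
\begin{align}
|\ip{\phi_j}{\psi-\mu_i}|&\le2w^{-12}\sqrt n\qquad\text{for all }j\le i,\label{eq:early}\\
|\ip{\phi_j}{\psi-\zeta_i}|&\le2w^{-12}\sqrt n\qquad\text{for all }j>i,\label{eq:late}\\
|\ip{\phi_{i+1}}{\zeta_i}|^2&\le(1+w^{-2})\,L\,\|\phi_{i+1}\|^2.\label{eq:energy}
\end{align}
\end{lemma}

\begin{proof}
For each $1\le j<m$, draw $w^{100}$ independent \emph{replicas} from the conditional law of $\mu_j$ given $x$ under $P$. For $0\le k<m$, let $V_k$ be the span of the replicas of $\mu_1,\dots,\mu_k$. Let $V_m=V_{m-1}+\CC\phi$. These spaces are nested and have dimension at most $w^{101}$. Define $\phi_j=(\Pi_{V_j}-\Pi_{V_{j-1}})\phi$.

\emph{Later parts are nearly orthogonal to $\mu_i$.} Let $j>i\ge1$. Let $C=\E\big[\mu_i\mu_i^\dagger/\|\mu_i\|\,\big|\,x\big]$, with $0/0=0$, and let $\hat C$ be the empirical mean of the same matrix over the replicas of $\mu_i$. Then $\hat C\phi_j=0$, and $\E\|C-\hat C\|_2^2\le bw^{-100}$ in Frobenius norm. Given $x$, the vector $\mu_i$ is independent of $\phi_j$. Cauchy--Schwarz therefore gives
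\begin{align}
\big(\E|\ip{\phi_j}{\mu_i}|\big)^2\le\E\|\mu_i\|\cdot\E\ip{\phi_j}{(C-\hat C)\phi_j}\le bw^{-50}\le nw^{-48}.
\end{align}
By Markov's inequality, except with probability $w^{-11}$,
\begin{align}\label{eq:orth}
|\ip{\phi_j}{\mu_i}|\le w^{-12}\sqrt n\qquad\text{for all }j>i .
\end{align}
For $i=0$ this is trivial.

\emph{The space $V_k$ depends little on the transcript after cut $k$.} Let $\lambda_j(\cdot,x)$ be the density of the law of $\mu_j$ given $x$ relative to its law given $h_j$. If $P(x)=0$, fix versions of these laws that coincide. Under $Q_j$, the law of $\mu_j$ given $x$ is its law given $h_j$, so $\lambda_j(\mu_j,x)$ has mean one. Equation~\eqref{eq:dom} yields
\begin{align}
P\big[\lambda_j(\mu_j,x)>e^{2w}\big]\le De^{-2w}+\xi\le2\xi .
\end{align}
Each replica has the same joint law with $x$ as its original. Hence, except with probability $2w^{101}\xi$, every replica of every $\mu_j$ has $\lambda_j\le e^{2w}$.

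Define $\tilde V_k$ like $V_k$, but with the replicas of $\mu_j$ drawn from its law given $h_j$. Then $\tilde V_k$ is generated from $h_k$ and fresh randomness. On the event just described, changing the law of all the replicas costs a factor of at most $\exp(2w^{102})$. We apply Eq.~\eqref{eq:dom} at cut $i$ and then this change of law. For every $s$ we obtain
\begin{align}
P\big[\|\Pi_{V_k}\zeta_i\|^2>s\big]\le D\,e^{2w^{102}}\,Q_i\big[\|\Pi_{\tilde V_k}\zeta_i\|^2>s\big]+3w^{101}\xi .
\end{align}
Under $Q_i$ and given $h_i$, the vector $\zeta_i$ is Gaussian, and for $k\ge i$ the transcript $h_k$ is the outcome of a POVM on $(k-i)L$ copies of $[\zeta_i]$. We use Lemma~\ref{lem:few} twice: with $k=i$, $\epsilon=1$, $s=w^{120}$, and with $k=i+1$, $\epsilon=w^{-2}$, $s=(1+w^{-2})L$. In both cases the $Q_i$-probability is below $\exp(-w^{110})$. So, except with $P$-probability $w^{-200}$,
\begin{align}\label{eq:proj}
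\|\Pi_{V_i}\zeta_i\|\le w^{60},\qquad\|\Pi_{V_{i+1}}\zeta_i\|^2\le(1+w^{-2})L .
\end{align}

The second bound gives Eq.~\eqref{eq:energy}. Now apply Lemma~\ref{lem:split} to each $u=\phi_j$. Together with the first bound in Eq.~\eqref{eq:proj} it gives Eq.~\eqref{eq:early}, and together with Eq.~\eqref{eq:orth} it gives Eq.~\eqref{eq:late}.
\end{proof}

With a fresh Gaussian $g\in\CC^m$, we define the \emph{amplitudes}
\begin{align}
Z_j=\frac m{\sqrt n}\ip{\phi_j}{\psi}+w^{-2}g_j .
\end{align}

\begin{proposition}\label{prop:band}
Assume Eq.~\eqref{eq:standing}. With probability at least $1-2/w$,
\begin{align}\label{eq:Z}
\|Z\|_{\av}\le1+\frac1w,\qquad\Big|\av Z-\frac{\ip{\phi}{\psi}}{\sqrt n}\Big|\le\frac1w .
\end{align}
The density of $Z$ is $(\kappa,w^{-7})$-band-limited with $\kappa=\lceil q/\ln w\rceil+10$. If $q=0$, it is $(0,w^{-7})$-band-limited.
\end{proposition}

\begin{proof}
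We have $\|g\|_{\av}^2\le w$ except with probability $1/w$. Apply Eqs.~\eqref{eq:late} and~\eqref{eq:energy} at every cut, with $j=i+1$. Since $\sum_j\|\phi_j\|^2=1$, they give $\|Z\|_{\av}\le\sqrt{1+w^{-2}}+2w^{-11}+w^{-3/2}$. The second bound in Eq.~\eqref{eq:Z} follows from $\sum_j\phi_j=\phi$.

Now fix a cut $i$ and write $\zeta=\zeta_i$. Define $Z'$ like $Z$, with $\psi$ replaced by $\mu_i$ for $j\le i$ and by $\zeta$ for $j>i$. Let $\nu$ be the density of $Z$ under $P$, and $\nu'$ the density of $Z'$ under $P_i'$. Lemma~\ref{lem:parts}, (G2) and Lemma~\ref{lem:replace} give
\begin{align}\label{eq:nuclose}
\tfrac12\|\nu-\nu'\|_1\le2w^{-11}+2w^{-10}m^{3/2}+\xi\le w^{-8}.
\end{align}
Consider the Fourier components $\nu'_k(Z)=\frac1{2\pi}\int_0^{2\pi}e^{\ii k\omega}\nu'(R_i(\omega)Z)\,d\omega$. The norm $\|\nu'_k\|_1$ is the supremum of $|\E_{P_i'}G(Z')|$ over functions with $|G|\le1$ and $G\circ R_i(\omega)=e^{\ii k\omega}G$. Fix such a $G$, with $k>\kappa$.

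Condition on $(h,\mu_i)$, which leaves $\zeta$ Gaussian. Let $G_x(\zeta)$ be the mean of $G(Z')$ over the replicas and $g$, for given $x$ and $\zeta$. The conditional mean of $G(Z')$ is $\E\Tr[\sigma_h(\psi)H(\zeta)]$, where $H$ is the $D\times D$ matrix
\begin{align}\label{eq:H}
H_{\alpha\beta}(\zeta)=\sum_xG_x(\zeta)\,\big\langle\alpha\otimes\zeta^{\otimes n'},M_x(\beta\otimes\zeta^{\otimes n'})\big\rangle\,\|\zeta\|^{-2n'}
\end{align}
and $\alpha,\beta$ run over a basis of the memory. This mean has modulus at most $D\max_{\alpha,\beta}(\E|H_{\alpha\beta}|^2)^{1/2}$. The law of $g$ is invariant under twists, so $H(e^{\ii\omega}\zeta)=e^{\ii k\omega}H(\zeta)$. We can therefore use (G3).

The first argument of the inner product in Eq.~\eqref{eq:H} contributes only $\bar\zeta$. Thus $\partial$ acts on three factors, which we bound for $j\le\kappa$.
\begin{enumerate}
\item[(a)] The $j$-th derivative of $y\mapsto\E G(y+w^{-2}g)$ is $w^{2j}\E[G(y+w^{-2}g)\,\bar g^{\otimes j}]$. Its norm is at most $w^{2j}\sqrt{j!}$, because $\E|\ip{T}{\bar g^{\otimes j}}|^2\le j!$ for every unit tensor $T$. Since the parts of $\phi$ are orthogonal, $\zeta$ enters $Z'$ through a complex linear map of norm at most $w/\sqrt n$. Hence $\|\partial^jG_x\|\le(w^3\sqrt{\kappa/n})^j$.
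\item[(b)] As a linear map from $(\CC^d)^{\otimes j}$ to $(\CC^d)^{\otimes n'}$, the derivative $\partial^j\zeta^{\otimes n'}$ has operator norm at most $n^j\|\zeta\|^{n'-j}$.
\item[(c)] The tensor $\partial^j\|\zeta\|^{-2n'}$ has norm at most $(2n)^j\|\zeta\|^{-2n'-j}$.
\end{enumerate}
The sum over $x$ costs no further factor. Indeed, $y\mapsto\bigoplus_x\sqrt{M_x}\,y$ is an isometry, so any tensors $T_x$ satisfy $\|\sum_xT_x\otimes M_xy\|\le\|y\|\max_x\|T_x\|$. Apply this to each of the $3^\kappa$ terms in the Leibniz rule, with $y=\alpha\otimes\zeta^{\otimes n'}$, and then apply the adjoint of the map in (b). The result is
\begin{align}
\|\partial^\kappa H_{\alpha\beta}\|\le\Big(w^3\sqrt{\kappa/n}+3n/\|\zeta\|\Big)^\kappa .
\end{align}
We have $\E\|\zeta\|^{-2\kappa}\le(2/d)^\kappa$. By Minkowski's inequality and Eq.~\eqref{eq:standing}, the right side has $L^2$ norm at most $w^{-\kappa}$. Since $D\le w^{\kappa-10}$, (G3) gives $\|\nu'_k\|_1\le w^{-10}(k-2)^{-3/2}$.

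Negative frequencies follow by complex conjugation. Thus the Fourier series of $\nu'$ converges absolutely in $L^1$, and the terms with $|k|>\kappa$ have total norm at most $2w^{-10}$. Together with Eq.~\eqref{eq:nuclose}, this proves the band limit.

If $q=0$, then $\sigma_h=1$ and the conditional mean is $\E H(\zeta)$. It vanishes for every $k\ne0$, because the Gaussian law is invariant under a global phase.
\end{proof}

\section{Band-limited amplitudes cannot be aligned}\label{sec:align}

This section is purely classical. We consider the set of aligned configurations
\begin{align}
\mathcal G(c,v)=\big\{Z\in\CC^m:\ \|Z\|_{\av}\le1,\ \ |\av Z|\ge c,\ \ \|Z-\av Z\|_{\av}\le v\big\}.
\end{align}
We will rotate coordinate $j$ by the complex angle
\begin{align}
\theta_j(z)=\eta\ln\Big(1-\big(1-\tfrac1m\big)\,z\,e^{-2\pi\ii j/m}\Big),\qquad|z|\le1,\quad1\le j\le m,
\end{align}
where $\eta>0$ is small. The imaginary part has total variation $O(\eta)$ in $j$, so a band-limited density changes by a controlled factor under it. For $|z|=1$, the real part has a logarithmic spike at the position of $z$. Write $Z^z_j=e^{\ii\operatorname{Re}\theta_j(z)}Z_j$.

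The next lemma shows that, in an aligned configuration, this spike can be detected on a constant fraction of the scales. It also shows that no configuration appears to have spikes at many positions. The symbols $\E_z$ and $\Pr_z$ refer to a uniform point of the unit circle.

\begin{lemma}\label{lem:marks}
Let $0<c<1$ and $p=c^2/20$. There are an integer $\Gamma\ge4$ and a constant $C_1$, depending only on $c$, such that the following holds for all $\ell\ge\ell_0(c)$. Let $m=\Gamma^\ell$, $0<v\le2$ and $\eta=C_1v/\sqrt\ell$. There are measurable functions $N_z:\CC^m\to\{0,\dots,\ell\}$, for $|z|=1$, such that:
\begin{enumerate}
\item[(1)] $\E_z2^{N_z(Z)}\le e^{p\ell/5}$ for every $Z$;
\item[(2)] a single twist of $Z$ changes $N_z(Z)$ by at most one;
\item[(3)] $\Pr_z[N_z(Z^z)\ge p\ell]\ge p$ for every $Z\in\mathcal G(c,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\epsilon=p/10$ and $C_1=4/(\epsilon p)$. Choose an integer $K$, and then $\Gamma$, such that
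\begin{align}\label{eq:constants}
\frac c8\ln\frac{K-1}3>1+\frac6p,\qquad\frac{2K(1+\ln\Gamma)}{\epsilon\Gamma}\le\frac p2 .
\end{align}
Arrange $\{1,\dots,m\}$ as the leaves of a $\Gamma$-ary tree, so that nodes at level $s$ are intervals of length $\Gamma^{\ell-s}$. Let $J+k$ denote the $k$-th sibling to the right of the node $J$. Let $A_J$ and $S_J$ be the averages of $Z_j$ and $|Z_j|$ over $J$, and put $\Delta_J=|A_{J+K}-A_{J+2}|$. Any of these quantities is set to zero if it involves a sibling that does not exist.

Call $J$ \emph{steep} if $\Delta_J>\eta$. Call it \emph{marked} if it is steep and fewer than $\epsilon\Gamma$ of its right siblings are steep. For $z=e^{2\pi\ii u/m}$ with $0<u\le m$, let $N_z(Z)$ count the marked nodes at levels $1,\dots,\ell$ that contain $\lceil u\rceil$.

Each node has at most $\lceil\epsilon\Gamma\rceil\le2\epsilon\Gamma$ marked children. Descending the tree at random gives $\E_z2^{N_z}\le(1+2\epsilon)^\ell$, which proves (1).

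Whether $J$ is marked depends only on the coordinates in its right siblings, and only up to a common phase. Along a path these sets of coordinates are disjoint intervals. A twist acts as a common phase on all but at most one of them, which proves (2).

For (3), choose $z$ and a level $s\in\{1,\dots,\ell\}$ uniformly and independently. Let $J$ be the node of level $s$ that contains $\lceil u\rceil$, and let $\lambda$ be its length. Orthogonality of martingale differences gives $\E|A_J-A_{\mathrm{parent}(J)}|^2\le v^2/\ell$. Hence, for every $k\ge0$,
\begin{align}\label{eq:means}
\E\Delta_{J+k}\le2v/\sqrt\ell=2\eta/C_1,\qquad\E S_{J+k}\le1 .
\end{align}
By Cauchy--Schwarz, at least a fraction $c^2/4=5p$ of the nodes at each level have an average of modulus at least $c/2$. Let $E_0$ be the event that $s\ge2$, the sibling $J+K$ exists, and $|A_{J+2}|\ge c/2$. Then $\Pr E_0\ge5p-K/\Gamma-1/\ell\ge4p$.

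We have $\operatorname{Re}\theta_j(z)=\eta f(j-u)$, where $f(y)=\frac12\ln\big(m^{-2}+4(1-\frac1m)\sin^2\frac{\pi y}m\big)$. For $1\le y\le m/4$, the derivative $f'(y)$ equals $\frac\pi m\cot\frac{\pi y}m$ times a factor in $[8/9,1]$. Therefore
\begin{align}\label{eq:fprime}
\frac1{2y}\le f'(y)\le\frac1y .
\end{align}
If $j\in J+k$ with $k\ge2$, then $(k-1)\lambda<j-u<(k+1)\lambda$. For $s\ge2$ this range lies in $[1,m/4]$.

Let $\Delta'$ denote the quantities $\Delta$ for $Z^z$, and suppose $E_0$ holds. The rotation angle is within $2\eta$ of $\eta f(3\lambda)$ on $J+2$, and within $2\eta$ of $\eta f((K-1)\lambda)$ on $J+K$. By Eq.~\eqref{eq:fprime}, these two reference angles differ by at least $\frac\eta2\ln\frac{K-1}3$, and by at most $1$ when $\ell$ is large. Consequently
\begin{align}
\frac{\Delta_J'}\eta\ge\frac c8\ln\frac{K-1}3-\Big(\frac{\Delta_J}\eta+2S_{J+2}+2S_{J+K}\Big).
\end{align}
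The bracket has mean at most $6$, so it exceeds $6/p$ with probability at most $p$. Otherwise $J$ is steep for $Z^z$, by Eq.~\eqref{eq:constants}.

For $k\ge1$ and $s\ge2$, the rotation angle varies by at most $\eta K/k$ over $J+k+2,\dots,J+k+K$. Thus
\begin{align}
\Delta'_{J+k}\le\Delta_{J+k}+\frac{\eta K}k\big(S_{J+k+2}+S_{J+k+K}\big).
\end{align}
By Eq.~\eqref{eq:means} and Markov's inequality, the number of right siblings of $J$ that are steep for $Z^z$, counted only when $s\ge2$, has mean at most $2\Gamma/C_1+2K(1+\ln\Gamma)\le p\epsilon\Gamma$. So it reaches $\epsilon\Gamma$ with probability at most $p$.

Altogether $J$ is marked for $Z^z$ with probability at least $2p$. This says that $\E_zN_z(Z^z)\ge2p\ell$. Since $N_z\le\ell$, statement (3) follows.
\end{proof}

\begin{proposition}\label{prop:align}
For every $0<c<1$ there are an integer $\Gamma$, a constant $c'>0$ and a sequence $\epsilon_\ell\to0$ with the following property. Let $m=\Gamma^\ell$ and $1/m\le v\le1$. If $\nu$ is a $(\kappa,m^{-7})$-band-limited density on $\CC^m$ and
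\begin{align}
1\le\kappa\le\min\{m,\ c'\ell^{3/2}/v\},
\end{align}
then $\nu$ gives probability at most $\epsilon_\ell$ to $\mathcal G(c,v)$.
\end{proposition}

\begin{proof}
Take $p,\Gamma,C_1$ and $\eta=2C_1v/\sqrt\ell$ from Lemma~\ref{lem:marks} for the set $\mathcal G=\mathcal G(c/2,2v)$. Choose $c'=p^2/(160C_1)$, so that $\Lambda=8\kappa\eta\le p^2\ell/10$. We may assume that $\ell$ is large.

\emph{Smoothing.} Apply all $m$ twists with independent random angles. Draw each angle from a smooth density on $[-m^{-2},m^{-2}]$ whose derivative has $L^1$ norm $O(m^2)$. Let $\tilde\nu$ be the resulting density. It is smooth along almost every orbit of the twists. Each coordinate turns by at most $1/m$, so $\mathcal G(c,v)$ is mapped into $\mathcal G$. It suffices to bound $\int_{\mathcal G}\tilde\nu$.

Let $\mathsf D_if=\frac d{d\omega}f\circ R_i(\omega)|_{\omega=0}$. The interpolation formula of M.~Riesz~\cite[Ch.~X]{Zygmund} provides angles $\omega_k$ and coefficients $c_k$, with $\sum_k|c_k|=\kappa$, such that $T'(0)=\sum_kc_kT(\omega_k)$ for every trigonometric polynomial $T$ of degree at most $\kappa$. Put $\mathsf T_if=\sum_kc_kf\circ R_i(\omega_k)$. This operator has norm at most $\kappa$ on $L^1$. All these operators commute with each other and with twists. The operator $\mathsf D_i-\mathsf T_i$ annihilates the smoothed version of $\nu_i$, so
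\begin{align}\label{eq:DT}
\|(\mathsf D_i-\mathsf T_i)\tilde\nu\|_1\le\big(O(m^2)+\kappa\big)m^{-7}=O(m^{-5}).
\end{align}

\emph{Complex rotation.} Set $\theta_0=0$, and write $\theta_{i+1}(z)-\theta_i(z)=\alpha_i(z)+\ii\beta_i(z)$ with $\alpha_i,\beta_i$ real. For $0\le\rho<1$, the function $\varphi\mapsto\arg(1-\rho e^{\ii\varphi})$ is bounded by $\pi/2$ and has variation at most $2\pi$ over a period. Hence $\sum_i|\beta_i|\le8\eta$. Let $R^z=\prod_iR_i(\alpha_i(z))$, so that $R^zZ=Z^z$, and define
\begin{align}
\mathsf U_z=\exp\Big(\ii\sum_i\beta_i(z)\mathsf T_i\Big),\qquad\Phi(z,Z)=(\mathsf U_z\tilde\nu)(R^zZ).
\end{align}
Then $\Phi(0,Z)=\tilde\nu(Z)$, and $\Phi(\cdot,Z)$ is smooth on the closed disc for almost every $Z$. We need three estimates. First, since $R^z$ preserves Lebesgue measure,
\begin{align}\label{eq:one}
\int|\Phi(z,Z)|\,dZ\le e^\Lambda .
\end{align}
Second, for $|z|=1$, Lemma~\ref{lem:marks}(2) shows that $\mathsf T_i$ has norm at most $2\kappa$ on $L^1$ with weight $2^{N_z}$. With Lemma~\ref{lem:marks}(1), this gives
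\begin{align}\label{eq:two}
\E_z\int|\Phi(z,Z)|\,2^{N_z(Z^z)}dZ\le e^{2\Lambda}\,\E_z\int\tilde\nu(Z)\,2^{N_z(Z)}dZ\le e^{2\Lambda+p\ell/5}.
\end{align}
Third, $\Phi$ is almost holomorphic in $z$. Since $\alpha_i+\ii\beta_i$ is holomorphic,
\begin{align}
\partial_{\bar z}\Phi(z,Z)=\sum_i\partial_{\bar z}\alpha_i(z)\,\big(\mathsf U_z(\mathsf D_i-\mathsf T_i)\tilde\nu\big)(R^zZ).
\end{align}
Here $|\partial_{\bar z}\alpha_i|\le\eta m$, so Eq.~\eqref{eq:DT} yields
\begin{align}\label{eq:three}
\int|\partial_{\bar z}\Phi(z,Z)|\,dZ=O(e^\Lambda m^{-3}).
\end{align}

\emph{Interpolation.} Fix $Z\in\mathcal G$. By Lemma~\ref{lem:marks}(3), there is a subset $E$ of the circle, of normalised measure exactly $p$, on which $N_z(Z^z)\ge p\ell$. Let $W$ be the outer function on the disc whose boundary modulus is $e^{p(1-p)\ell/4}$ on $E$ and $e^{-p^2\ell/4}$ elsewhere. It is holomorphic, with $|W(0)|=1$ and $|W|\le e^{p\ell/4}$. Apply the Cauchy--Pompeiu formula to $W\Phi(\cdot,Z)$ on discs whose radii tend to one. This gives
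\begin{align}
\tilde\nu(Z)\le e^{-p^2\ell/4}\,\E_z|\Phi|+e^{p\ell/4}2^{-p\ell}\,\E_z\big[|\Phi|\,2^{N_z(Z^z)}\big]+\frac{e^{p\ell/4}}\pi\int_{|z|<1}\frac{|\partial_{\bar z}\Phi|}{|z|}\,d^2z .
\end{align}
Integrating over $\mathcal G$ and using Eqs.~\eqref{eq:one}, \eqref{eq:two} and~\eqref{eq:three}, we obtain
\begin{align}
\int_{\mathcal G}\tilde\nu\le e^{\Lambda-p^2\ell/4}+e^{2\Lambda-(\ln2-9/20)p\ell}+O\big(e^{\Lambda+p\ell/4}m^{-3}\big).
\end{align}
All three terms tend to zero, because $\Lambda\le p^2\ell/10$, $p\le1/20$ and $m\ge4^\ell$.
\end{proof}

\section{Memory complexity of streaming tomography}\label{sec:complexity}

\subsection{Lower bound with respect to fidelity}

\begin{theorem}\label{thm:lower}
Fix $0<a<1/4$ and $0<\gamma_0<1$. There is $c_0>0$ such that, for all sufficiently large $d$ and all $n,\gamma$ satisfying Eq.~\eqref{eq:range}, every streaming algorithm with $\overline F\ge(1-\gamma)F_n^\star$ has
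\begin{align}
q\ge c_0\,\gamma^{-1/2}\ln^{5/2}d .
\end{align}
\end{theorem}

\begin{proof}
Let $w=\lfloor d^{a/500}\rfloor$, so that $\gamma\ge1/w$. If $q>w$ we are done, so assume $q\le w$. Take $\Gamma$ and $c'$ from Proposition~\ref{prop:align} for $c=\frac14(1-\sqrt{\gamma_0})^{1/2}$. Let $m=\Gamma^\ell$ be the largest power of $\Gamma$ not exceeding $w$. Then $\ell$ and $\ln w$ are both $\Theta(\ln d)$. Add fewer than $m$ ignored copies so that $m$ divides $n$. Equation~\eqref{eq:standing} now holds.

Let $U=|\ip{\phi}{\psi}|^2/n$. Then $\E U=d\overline F/n\ge1-\gamma-w^{-2}$. Lemma~\ref{lem:few}, with $L=n$, $V=\CC\phi$ and $\epsilon=w^{-2}$, gives
\begin{align}\label{eq:ui}
\E U\le\E\min\{U,1\}+2w^{-2}.
\end{align}
Hence $1-\min\{U,1\}$ has mean at most $\gamma(1+3/w)$. By Markov's inequality, $U\ge1-\gamma/\sqrt{\gamma_0}$ with probability at least $1-\sqrt{\gamma_0}-o(1)$. If Eq.~\eqref{eq:Z} also holds, then $|\av Z|\ge2c$ and
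\begin{align}
\|Z-\av Z\|_{\av}^2=\|Z\|_{\av}^2-|\av Z|^2\le\frac\gamma{\sqrt{\gamma_0}}+\frac4w\le\big(\gamma_0^{-1/2}+4\big)\gamma .
\end{align}
Let $v^2$ be the minimum of $1$ and the right side, and note that $v\ge1/m$. We have shown that $Z/2\in\mathcal G(c,v)$ with probability bounded away from zero.

By Proposition~\ref{prop:band}, the density of $Z/2$ is $(\kappa,m^{-7})$-band-limited with $\kappa=\lceil q/\ln w\rceil+10$. For large $d$ we have $\kappa\le m$. Proposition~\ref{prop:align} therefore forces $\kappa>c'\ell^{3/2}/v$. This gives $q=\Omega(\gamma^{-1/2}\ell^{3/2}\ln w)$, as claimed.
\end{proof}

Algorithms that empty their memory between batches must hold far more copies.

\begin{corollary}\label{cor:batch}
Fix $0<a<1/4$ and $c>0$, and let $d^a\le n\le d^{1/2-a}$ with $d$ large. An adaptive algorithm that measures consecutive batches of $t$ copies and has $\overline F\ge cF_n^\star$ must have $t=\Omega(n)$.
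\end{corollary}

\begin{proof}
Fix a constant $m$, take $w$ as above, and suppose $t\le n/m$. Pad the stream to at most $2n$ copies, so that each of the $m$ blocks consists of whole batches. Proposition~\ref{prop:band} applies with $q=0$. For $i<j$, approximate invariance under $R_i$ gives $\E[Z_i\bar Z_j;\|Z\|_{\av}\le2]=o(1)$. Hence $\E[|\av Z|^2;\|Z\|_{\av}\le2]\le4/m+o(1)$. Equations~\eqref{eq:Z} and~\eqref{eq:ui} now give $\overline F\le(8/m+o(1))n/d$, which is impossible if $m>8/c$.
\end{proof}

\subsection{A matching streaming algorithm}

In this subsection $\psi$ is a unit vector. The coherent state of amplitude $e^{\ii\theta}\psi$ is $\bigoplus_{k\ge0}(e\,k!)^{-1/2}e^{\ii k\theta}\psi^{\otimes k}$, and its heterodyne measurement returns $e^{\ii\theta}\psi+g$ with $g$ Gaussian. We produce many such states, with nearly equal phases, from a stack of stored copies. To refill the stack we must know roughly how many copies have left it. Measuring that number exactly would randomise the relative phases, so we measure it with the tree noise of~\cite{DNPR,CSS}.

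Put $T=\lceil(1-\gamma/4)n\rceil$, $\ell=\lfloor\log_2T\rfloor+1$, $s=\lceil\pi\sqrt{\ell/\gamma}\rceil$ and $k_*=\lceil4\log_2n\rceil$. We use the dyadic intervals contained in $\{1,\dots,T\}$. Each index lies in at most $\ell$ of them, and each prefix is a disjoint union of at most $\ell$ of them.

A \emph{pointer} is an integer register prepared with the amplitudes $\chi(y)=s^{-1/2}\cos(\pi y/2s)$ for $|y|\le s$, and zero otherwise, familiar from phase estimation~\cite{BDM}. The \emph{stack} consists of a height register and $2\ell s+k_*$ slots of dimension $d$, with the slots above the height in a fixed blank state. Pushing and popping are swaps controlled on the height, so they do not measure it. A push leaves the input register blank, and that register is then discarded.

\medskip\noindent\textbf{Algorithm 1.} Start with an empty stack and $\tilde K_0=0$. For $j=1,\dots,T$:
\begin{enumerate}
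\item Push arriving copies until at least $\tilde K_{j-1}+\ell s+k_*$ have been pushed in total. Abort, with an arbitrary output, if this takes more than $n$ copies.
\item Prepare a pointer for each dyadic interval that starts at $j$.
\item Prepare a counter in the state proportional to $\sum_{k=0}^{k_*}|k\rangle/\sqrt{k!}$. Controlled on its value $k_j$, pop $k_j$ copies into $k_*$ blank slots and add $k_j$ to every open pointer.
\item Regard the counter and these slots as a truncated Fock space. Measure it by heterodyne detection, obtaining $Y_j\in\CC^d$.
\item Measure and discard the pointer of each interval $J$ that ends at $j$, obtaining $y_J$. Let $\tilde K_j$ be the sum of $y_J$ over the dyadic decomposition of $\{1,\dots,j\}$.
\end{enumerate}
Discard the stack. Return $Y=T^{-1/2}\sum_jY_j$ and the estimate $[Y]$.

\begin{lemma}\label{lem:sim}
Let $0<\gamma<1$ and $n\ge C\gamma^{-3}$, for a large absolute constant $C$. The law of $Y$ is within total variation distance $1/n$ of the law of $A\psi+g$. Here $g$ is Gaussian, and $A$ is an independent complex variable with a rotation invariant law, $|A|^2\le n$ and $\E|A|^2\ge(1-\gamma/2)n$.
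\end{lemma}

\begin{proof}
First allow an unlimited supply of copies. Write $K_j=k_1+\dots+k_j$ and $k_J=\sum_{j\in J}k_j$. In every branch $|\tilde K_j-K_j|\le\ell s$. The height after step 1 therefore lies in $[k_*,2\ell s+k_*]$, so the stack neither runs out nor overflows.

At most $K_T+2\ell s+k_*$ copies are used. The pointer readings have the same law as if the counters had been measured, and $K_T$ is then stochastically dominated by a Poisson variable of mean $T$. Since $2\ell s+k_*+1\le\gamma n/8$, the limit of $n$ copies causes an abort with probability $e^{-\Omega(\gamma^2n)}\le1/(2n)$.

The heterodyne measurements can be deferred to the end. Given the readings, the branch $k=(k_1,\dots,k_T)$ carries the factor $\prod_J\chi(y_J-k_J)$. Its final stack state depends only on $K_T$, and different values of $K_T$ give orthogonal stack states. Summing over the readings and discarding the stack multiplies the $(k,k')$ block of the product of truncated coherent states by
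\begin{align}
\mathbf 1[K_T=K_T']\prod_J\sum_y\chi(y-k_J)\chi(y-k_J')=\E\exp\Big(\ii\sum_j\theta_j(k_j-k_j')\Big).
\end{align}
Here $\theta_j=\omega_0+\sum_{J\ni j}\omega_J$ with independent angles: $\omega_0$ is uniform, and each $\omega_J$ has density $|\sum_y\chi(y)e^{\ii y\omega}|^2/2\pi$.

Removing the truncation costs at most $\sqrt{T2^{-k_*}}\le1/(2n)$ in trace distance. What remains is a mixture of products of coherent states with amplitudes $e^{\ii\theta_j}\psi$. For this state $Y=A\psi+g$ with $A=T^{-1/2}\sum_je^{\ii\theta_j}$. Finally, $\E e^{\ii\omega_J}=\sum_y\chi(y)\chi(y+1)=\cos(\pi/2s)$, so
\begin{align}
\E|A|^2\ge|\E e^{-\ii\omega_0}A|^2\ge T\cos^{2\ell}\frac\pi{2s}\ge T\Big(1-\frac{\pi^2\ell}{4s^2}\Big)\ge\Big(1-\frac\gamma2\Big)n .
\end{align}
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $d\ge2$, $0<\gamma<1$ and $n\ge C\gamma^{-3}$,
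\begin{align}
\MC(\gamma,d,n)\le C\big(\gamma^{-1/2}\ln^{3/2}n\,\ln d+\ln^2n\big).
\end{align}
\end{theorem}

\begin{proof}
The stack and the slots of step 3 take $O((\ell s+k_*)\ln d)$ qubits. At most $\ell$ pointers are open at a time, and each takes $O(\ln n)$ qubits.

Consider the ideal output $A\psi+g$. Given $|A|$, its density relative to the Gaussian law is $e^{-|A|^2}\sum_N|A|^{2N}|\ip{\psi}{Y}|^{2N}/(N!)^2$. Its direction is therefore distributed as the outcome of Hayashi's measurement on $N$ copies, where $N$ is Poisson with mean $|A|^2$. Given $N$, the fidelity has the law $\mathrm{Beta}(N+1,d-1)$, with mean $F_N^\star$ and second moment at most $2(F_N^\star)^2$.

Since $F_N^\star$ is positive, increasing and concave in $N$, we have $\min\{1,N/n\}\le F_N^\star/F_n^\star\le\max\{1,N/n\}$. Also $\E\max\{N-n,0\}\le\sqrt n$. The ideal fidelity thus has mean at least $(1-\gamma/2-n^{-1/2})F_n^\star$ and second moment at most $6(F_n^\star)^2$. By Lemma~\ref{lem:sim} and Cauchy--Schwarz, the actual mean is smaller by at most $\sqrt{6/n}\,F_n^\star$. The relative loss is strictly below $\gamma$.

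Rounding the heterodyne outcomes to a sufficiently large and fine finite grid preserves this strict inequality. A finite POVM can be implemented by successive two-outcome measurements with $O(1)$ extra qubits~\cite{AO,Hu}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove Eq.~\eqref{eq:main}.

\subsection{Complexity of classical shadows}

A \emph{$B$-shadow protocol} is a streaming algorithm together with a classical estimator. For every pure state $\psi$ and every Hermitian $O$ with $\|O\|\le1$ and $\Tr O^2\le B$, the estimator receives $(x,O)$ and must return $\langle\psi|O|\psi\rangle$ within $1/4$ with probability at least $2/3$.

\begin{theorem}\label{thm:shadows}
Fix $0<a<1/2$ and a sufficiently large constant $C_2$. Let $d$ be large and let $B$ be an integer with $d^a\le B\le d^{1-a}$. The least memory of a $B$-shadow protocol on $n=\lceil C_2\sqrt B\rceil$ copies is $\Theta(\ln^{5/2}d)$, with constants depending on $a$ and $C_2$.
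\end{theorem}

\begin{proof}
For the upper bound, run Algorithm 1 with $\gamma=1/100$ and return $(\ip{Y}{OY}-\Tr O)/n$. For the ideal output and given $A$, this has mean $|A|^2\langle\psi|O|\psi\rangle/n$ and variance at most $(2n+B)/n^2$. By Markov's inequality, $|A|^2\ge7n/8$ with probability at least $24/25$. Chebyshev's inequality completes this direction.

For the lower bound, let $\psi$ be Haar random and compare two choices of $O$. In the first, $O$ projects onto the span of $\psi$ and $B-1$ independent Gaussian vectors, so its expectation value is $1$. In the second, $O$ projects onto the span of $B$ independent Gaussian vectors, so its expectation value has mean $B/d=o(1)$. The two laws of $(x,O)$ must therefore have total variation distance at least $1/3-o(1)$.

Fix $x$. Let $\rho$ be its POVM element, compressed to the symmetric subspace and normalised to unit trace. Let $\rho_k$ be the marginal of $\rho$ on $k$ copies. The function $f(\zeta)=\ip{\zeta^{\otimes n}}{\rho\,\zeta^{\otimes n}}/n!$ is a density relative to the Gaussian law. Under this density, $[\zeta]$ has the posterior law of the input state. By Wick's formula, the posterior mean is $(\id+n\rho_1)/(n+d)$.

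Let $\Psi$ be a $d\times B$ Gaussian matrix and $u$ a uniform unit vector in $\CC^B$. The column span of $\Psi$ gives the second choice of $O$. After reweighting by $\E_uf(\Psi u)$, it gives the first choice conditioned on $x$. So the $\chi^2$ divergence between the two conditional laws of $O$ satisfies
\begin{align}\label{eq:chi}
\chi^2\le\E_{u,u'}\E_\Psi f(\Psi u)f(\Psi u')-1=\sum_{k=1}^n\binom nk^2\,\E|\ip{u}{u'}|^{2k}\,\Tr\rho_k^2\le\sum_{k=1}^n\frac{(n^2/B)^k}{k!}\Tr\rho_k^2 .
\end{align}
The equality is Wick's formula again: exactly $(n!)^2\binom nk^2$ pairings have $k$ contractions in each direction between the two factors. The last step uses $\E|\ip{u}{u'}|^{2k}\le k!/B^k$.

To bound $\Tr\rho_k^2$, let $X=n^{-2}\sum_{i,j\le n}\mathrm{SWAP}_{i,n+j}$ act on two copies of the symmetric subspace. Let $\mathsf a_l,\mathsf b_l$ be the annihilation operators of the two copies. Then $n^2X=\mathsf J^\dagger\mathsf J-n$ with $\mathsf J=\sum_l\mathsf b_l^\dagger\mathsf a_l$. So the spectrum of $X$ lies in $[-1/n,1]$, and $X^k\preceq X+2/n$. In the expansion of $X^k$, all but a fraction $k^2/n$ of the terms consist of $k$ disjoint swaps, and each such term has expectation $\Tr\rho_k^2$ in $\rho\otimes\rho$. Therefore
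\begin{align}
\Tr\rho_k^2\le\Tr\rho_1^2+\frac{2+2k^2}n\le\|\rho_1\|+\frac{2+2k^2}n ,
\end{align}
where $\|\rho_1\|$ is the largest eigenvalue of $\rho_1$.

Since $n^2/B$ is bounded, Eq.~\eqref{eq:chi} gives $\chi^2=O(\|\rho_1\|+1/n)$. The total variation distance is at most $(\E_x\chi^2)^{1/2}$, so $\E_x\|\rho_1\|\ge c$ for some constant $0<c<1$. Returning a top eigenvector of $\rho_1$ needs no further quantum memory and gives $\overline F\ge(1+cn)/(n+d)\ge cF_n^\star$. Theorem~\ref{thm:lower}, with $a/3$ in place of $a$ and $\gamma=\gamma_0=1-c$, completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

For pure states and $d^a\le n\le d^{1/2-a}$, the memory of the streaming algorithm of~\cite{Hu} can be reduced from a power of $d$ to $O(\ln^{5/2}d)$ qubits at any fixed relative loss, and no further. Within the range of Eq.~\eqref{eq:range}, the least relative loss achievable with $q$ qubits is of order $\ln^5d/q^2$. The exponent $5/2$ has two sources. Each unit of phase bandwidth costs $\Theta(\ln d)$ qubits, and keeping the phases aligned over $\Theta(\ln n)$ scales requires bandwidth $\Theta(\ln^{3/2}n)$.

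Some upper limit on $n$ is unavoidable in Theorem~\ref{thm:lower}, because single-copy measurements achieve constant fidelity from $O(d)$ copies. Our limit comes from replacing all later copies by copies of a nearby state in Lemma~\ref{lem:replace}, and from the derivative bounds in Proposition~\ref{prop:band}. We have not proved a lower bound for $\sqrt d\le n\ll d$. Our algorithm is also specific to pure states. At higher rank the phase is replaced by a frame in $U(r)$, and we do not determine the corresponding memory complexity.

\end{document}
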